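# Optimal Randomized Detector Tuning for Attack Impact Mitigation When Only the Noise Covariance Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far randomized detector tuning can reduce the impact of stealthy sensor attacks on a stable linear plant. The mean time between false alarms $\tau$ must be guaranteed for every zero-mean white noise, or alternatively every zero-mean i.i.d. noise, of a given covariance. The attack lasts $N$ steps, and its onset does not depend on the operator's random draws. As $N\to\infty$ and $\tau/N\to\infty$, the least expected impact over all causal detectors is asymptotic to $\kappa_G\sqrt\tau$ without randomization, to $\frac23\kappa_G\sqrt\tau$ if all draws are announced in advance, and to $\frac{2}{3\sqrt3}\kappa_G\sqrt\tau$ if they are secret. The constant $\kappa_G$ is explicit. For white noise and a scalar loop, it is the $\mathcal H_1$ norm of the attack transfer function. One detector, a copy of the closed loop with a uniformly distributed squared threshold, attains both randomized limits. We also analyze the same randomization for $\chi^2$, CUSUM, and finite-memory detectors.

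**Index Terms.** Networked control systems, anomaly detection, moving target defense, distributional robustness.

## I. Introduction

An adversary who controls the sensors of a networked control system can steer the plant while keeping the anomaly detector silent. The largest state deviation achievable in this way is the *stealthy attack impact*. Urbina et al. [1] proposed to judge a detector by plotting this impact against the mean time between false alarms $\tau$. The impact is well studied for static $\chi^2$ and CUSUM detectors [2].

Moving target defense tries to improve the trade-off through randomness, either in the loop [3] or in the detector. Umsonst et al. [4] draw a secret threshold from a finite set. Anand, Hassan, and Sandberg [5] ask when switching thresholds lowers the average impact of an adversary who knows them, and give conditions under which the impact is concave in $\tau$ for Gaussian noise. Three questions lie behind their study: whether announced randomization can beat every deterministic detector, by how much, and with which switching law.

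### A. Motivation

Concavity in $\tau$ does not settle these questions. If the threshold is redrawn at every step, it is the alarm rates $1/\tau_i$ that are averaged, rather than the times $\tau_i$. For example, take one Gaussian residual and a stationary random threshold $\gamma$ on its magnitude. The alarm probability is convex in $\gamma$, and the impact is convex in the threshold sequence. By Jensen's inequality, the static threshold $\mathbb E\gamma$ is at least as good in both respects.

The outcome changes when the operator knows the noise covariance but not the tails. This is the setting of distributionally robust tuning [6], which has been extended to higher moments [7] and Wasserstein sets [8], [9]. These works tune deterministic detectors of a prescribed form. A static threshold must guard against noise whose outliers land just above it. No noise law can do this to all thresholds at once, so randomization can pay even when nothing is hidden from the adversary.

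The one-step form of this idea is the uniformly randomized Markov inequality of Ramdas and Manole [10]; see also Huber [11]. The factor $2/3$ appears in [10] as the expected shrinkage of a Chebyshev confidence interval. We also use the quadratic certificates behind multivariate Chebyshev bounds [12]–[14]. To our knowledge, the matching lower bounds over all detectors and the resulting optimal trade-off are new.

Our contributions concern stable plants, attack onsets independent of the draws, and worst-case false alarm guarantees.

1. For the $\chi^2$ detector with white or i.i.d. residuals and any $\tau\ge3$, we find an exactly optimal announced switching law. It removes one third of the impact of the tuning in [6].
2. For white residuals, we show that every time-invariant detector with finite memory admits the same reduction. The loss in $\tau$ is explicit, and is small if alarms are merged over a window much longer than the memory and much shorter than $\tau$. An asymptotic version covers the CUSUM detector with proportional bias, under white or i.i.d. noise.
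3. Our main result, Theorem III.5, gives the optimal trade-off over **all** causal detectors as $N\to\infty$ and $\tau/N\to\infty$. The deterministic, announced, and secret optima are in the ratio $1:\frac23:\frac2{3\sqrt3}$, whatever the plant.
4. These ratios persist when all but an arbitrarily small fixed fraction of the noise variance is Gaussian.

Section II sets up the problem, Section III states the results, and Section IV concludes. All proofs are in the appendix.

*Notation:* $|\cdot|$ is the Euclidean norm of a vector or sequence. $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_*$ is the sum of the singular values. We write $\hat f(\omega)=\sum_kf[k]e^{-\mathrm i\omega k}$ and abbreviate $\frac1{2\pi}\int_{-\pi}^{\pi}(\cdot)\,d\omega$ by $\int$. The variable $U$ is uniform on $(0,1)$. A random sequence is *white* if it has zero mean, identity covariance, and uncorrelated samples. A sequence $x$ is *subwhite* if $\mathbb E(\sum_kc[k]^Tx[k])^2\le|c|^2$ for all finitely supported $c$.

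## II. Problem Formulation

### A. System description

We use the closed loop of [5] with a normalized residual $r$:

$$
\begin{aligned}
x[k+1]&=Ax[k]+Bu[k]+w[k], & y[k]&=Cx[k]+v[k],\\
\hat x[k+1]&=A\hat x[k]+Bu[k]+L\Sigma_r^{1/2}r[k], & u[k]&=-K\hat x[k],\\
r[k]&=\Sigma_r^{-1/2}(\tilde y[k]-C\hat x[k]).
\end{aligned}
$$

Here $x\in\mathbb R^n$ is the state, $\hat x$ its estimate, and $\tilde y\in\mathbb R^m$ the received measurement. The noises have zero mean and known covariances, and are uncorrelated in time and with each other. The matrix $L$ is the steady-state Kalman gain, and $\Sigma_r\succ0$ is the innovation covariance.

**Assumption II.1.** The matrices $A$, $A-BK$, and $A-LC$ are Schur stable, and the attack-free loop is in steady state. ◁

Without attack, $r$ is white whatever the noise law. Moreover $r=\Psi\xi$, where $\xi[k]\in\mathbb R^d$ is the normalized noise $(w[k],v[k])$. The filter $\Psi$ is causal, has an exponentially decaying impulse response $\Psi_j$, and satisfies $\hat\Psi\hat\Psi^*=I$.

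*a) Noise classes:* The operator only knows that the noise law lies in a class $\mathcal P$, which is one of the following.

- $\mathcal P_W$: the residual is an arbitrary white sequence. In this case we put $\Psi=I$ and $\xi=r$.
- $\mathcal P_I$: $r=\Psi\xi$, where $\xi$ is an arbitrary i.i.d. white sequence. We also allow $\Psi=I$, which describes i.i.d. residuals.

*b) Detectors:* A detector decides at each $k\ge0$ whether to raise an alarm. The decision is a Borel function of $(r[j])_{j\le k}$ and of a random key $\theta$ that is independent of the noise. It may be nonlinear and time-varying, and may have unbounded memory. A detector is *deterministic* if it does not use $\theta$.

*c) False alarms:* Let $n_W(T)$ be the largest number of alarm instants in $[0,T)$ with pairwise distances at least $W$. Define $\tau_W$ by

$$
\frac1{\tau_W}=\sup_{\mathcal P}\ \limsup_{T\to\infty}\frac{\mathbb E\,n_W(T)}T ,
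$$

where the expectation is over the noise and the key. Thus $\tau_1$ is the guaranteed mean time between false alarms. In $\tau_N\ge\tau_1$, an alarm less than $N$ steps after a counted alarm is merged with it.

### B. Adversarial description

*a) Resources and policy:* The adversary knows the system and the detector design, and can read and overwrite all sensors. As in [5], it replaces the residuals at times $\nu,\dots,\nu+N-1$ by a sequence $\mathbf a=(a[0],\dots,a[N-1])$. The final state deviation caused by the attack is

$$
H\mathbf a=\sum_{j=0}^{N-1}G_ja[N-1-j],\qquad
G_j=-\begin{bmatrix}I&0\end{bmatrix}\begin{bmatrix}A-BK&BK\\0&A\end{bmatrix}^j\begin{bmatrix}0\\L\end{bmatrix}\Sigma_r^{1/2}.
$$

Let $G$ be the stable filter with impulse response $(G_j)_{j\ge0}$. We assume $H\ne0$.

*b) Constraints:* Let $h$ be the residual history before $\nu$. Let $S(\nu,h,\theta)$ be the set of attacks that cause no alarm in $[\nu,\nu+N-1]$, and put

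$$
R(\nu,h,\theta)=\sup\{\|H\mathbf a\|_\infty:\mathbf a\in S(\nu,h,\theta)\},\qquad\sup\emptyset=0 .
$$

The function $R$ is universally measurable, so its expectations are well defined.

*c) Objectives:* If the key is *announced*, the adversary knows all past and future draws when choosing $\mathbf a$. The impact is

$$
\mathbb I_{\rm ann}=\sup_{\nu,h}\mathbb E_\theta R(\nu,h,\theta).
$$

If the key is *secret*, a detected attack earns nothing, as in [4]. The miss probability at level $y$ and the impact are

$$
\beta(y)=\sup_{\nu,\,h,\ \|H\mathbf a\|_\infty\ge y}\mathbb P_\theta\big(\mathbf a\in S(\nu,h,\theta)\big),\qquad
\mathbb I_{\rm sec}=\sup_{y>0}y\beta(y).
$$

For a deterministic detector the two impacts coincide, and we write $\mathbb I$. For static $\chi^2$ and CUSUM detectors, the zero history is the worst one, so $\mathbb I$ is the impact studied in [5].

**Problem 1.** Among detectors with $\tau_1\ge\tau$, find the infimum $V_{\rm det}$ of $\mathbb I$ over deterministic detectors, and the infima $V_{\rm ann}$ of $\mathbb I_{\rm ann}$ and $V_{\rm sec}$ of $\mathbb I_{\rm sec}$ over all detectors. ◁

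## III. Results and Discussion

All our detectors use the following switching signal. Fix $\eta\in[0,1]$. Let $U[k]$, $k\in\mathbb Z$, be the stationary chain with uniform marginals on $(0,1)$ that is redrawn independently with probability $\eta$ at each step, and otherwise keeps its value.

### A. $\chi^2$ detector

#### 1) Main results

The $\chi^2$ detector raises an alarm when $|r[k]|^2>\alpha[k]$. Let $G_{j,i}$ be row $i$ of $G_j$, and put

$$
g_1=\max_i\sum_{j<N}|G_{j,i}|,\qquad g_2=\max_i\Big(\sum_{j<N}|G_{j,i}|^2\Big)^{1/2}.
$$

The distributionally robust static threshold is $m\tau$ [6, Proposition 1]. Its impact is $\mathbb I_0=g_1\sqrt{m\tau}$.

**Theorem III.1.** Let $\mathcal P$ be $\mathcal P_W$, or $\mathcal P_I$ with $\Psi=I$, and let $\tau\ge3$.

1. The thresholds $\alpha[k]=m\tau U[k]$ give $\tau_1\ge\tau$ and $\mathbb I_{\rm ann}\le\frac{2+\eta N}3\mathbb I_0$.
2. Every nonnegative random threshold sequence that is independent of the noise and gives $\tau_1\ge\tau$ has $\mathbb I_{\rm ann}\ge\frac23\mathbb I_0$.
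3. For $\eta=1$, the thresholds in 1) give $\mathbb I_{\rm sec}\le g_2\sqrt{m\tau/(2e)}$. □

#### 2) Discussion

The uniform law with $\eta=0$ is exactly optimal for announced thresholds. Fast secret switching replaces the $\ell_1$ gain $g_1$ by the $\ell_2$ gain $g_2$, and the ratio $g_1/g_2$ is unbounded over slow plants.

### B. CUSUM and other stateful detectors

#### 1) Main results

Let $\mathcal D$ be a deterministic time-invariant detector. Its *randomized version* $\mathcal D^\eta$ raises an alarm at time $k$ if, for some $j\in(k-N,k]$, the detector $\mathcal D$ applied to the amplified record $r/\sqrt{U[j]}$ raises an alarm at time $k$.

**Lemma III.2.** If $\mathcal D$ has impact $\mathbb I<\infty$, then $\mathcal D^\eta$ satisfies $R\le\sqrt{U[\nu]}\,\mathbb I$. Hence $\mathbb I_{\rm ann}\le\frac23\mathbb I$ and $\mathbb I_{\rm sec}\le\frac2{3\sqrt3}\mathbb I$. □

It remains to bound the cost in false alarms. The first bound needs no symmetry, convexity, or continuity of the detector.

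**Theorem III.3 (Finite memory).** Let $\mathcal P=\mathcal P_W$. Suppose each decision of $\mathcal D$ depends only on the last $M$ residuals, and put $\ell=N+M-1$. If $\tau_N(\mathcal D)\ge\tau>2\ell$, then

$$
\tau_N(\mathcal D^\eta)\ge\frac{N}{\ell}\cdot\frac{\tau-2\ell}{1+2\eta N}.\qquad\square
$$

The CUSUM detector has unbounded memory, so we introduce a class that contains it. Let $\psi$ be a Borel seminorm, possibly taking the value $\infty$, on sequences $(x[k])_{k\le0}$. Call $\psi$ *regular* if

$$
\varepsilon_M=\sup_{x\text{ subwhite}}\big\|\psi(x\mathbf 1_{(-\infty,-M]})\big\|_{L^2}\tag{1}
$$

is finite for $M=0$ and tends to zero as $M\to\infty$. The associated detector raises an alarm when $Z[k]=\psi(r[k+\cdot])>\alpha$.

The two-sided CUSUM detector on $r$ with bias $b=\delta\alpha$, $\delta>0$, which is the parametrization used in [5], corresponds to

$$
\psi(x)=\max_i\sup_{l\ge1}\frac{\big|\sum_{j=0}^{l-1}x_i[-j]\big|}{1+\delta l}.\tag{2}
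$$

For regular $\psi$, define

$$
\kappa_T(\psi)^2=\sup_{\mathcal P}\frac1T\,\mathbb E\max_{0\le k<T}Z[k]^2,\qquad\kappa(\psi)=\lim_{T\to\infty}\kappa_T(\psi).
$$

The limit exists because $T\kappa_T^2$ is subadditive.

**Theorem III.4 (Regular statistics).** Let $\mathcal P$ be $\mathcal P_W$ or $\mathcal P_I$. Let $\psi$ be regular with $\kappa(\psi)>0$, and let $\mathcal D$ be its detector with threshold $\alpha>0$. Then

$$
\tau_N(\mathcal D^\eta)\ge\frac{\alpha^2}{(1+2\eta N)\,\kappa_N(\psi)^2}.\tag{3}
$$

Moreover, as $N\to\infty$, $\alpha^2/N\to\infty$, and $\eta N\to0$,

$$
\tau_N(\mathcal D^\eta)\sim\tau_N(\mathcal D)\sim\alpha^2/\kappa(\psi)^2 .
$$

The CUSUM statistic (2) satisfies these hypotheses. For $\mathcal P_I$ with $\Psi=I$, it has $\kappa(\psi)^2=m/(1+\delta)^2$. □

#### 2) Discussion

In this regime, randomizing a CUSUM detector removes a third of its impact at a vanishing relative cost in $\tau_N$. For i.i.d. residuals, $\tau_N\sim(\alpha+b)^2/m$. This worst-case formula takes the place of Siegmund's Gaussian approximation in [5].

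### C. Arbitrary detectors

#### 1) Main results

The results so far leave open whether a better deterministic detector could match these gains, and whether a different randomization could exceed them. We now rule out both.

For $\mathcal P_W$, define

$$
\kappa_G=\max_\mu\int\big\|\operatorname{diag}(\mu)^{1/2}\hat G(\omega)\big\|_* ,\tag{4}
$$

where $\mu$ ranges over probability vectors in $\mathbb R^n$. For $\mathcal P_I$, let $\gamma_{ij}^T$ be row $i$ of the $j$th impulse response matrix of $G\Psi$, and define

$$
\kappa_G=\sup_\mu\ \operatorname{tr}\Big[\Big(\sum_{i,j}\mu_{ij}\gamma_{ij}\gamma_{ij}^T\Big)^{1/2}\Big],\tag{5}
$$

where $\mu$ ranges over finitely supported probability vectors. In both cases $0<\kappa_G<\infty$.

The *matched detector* monitors the deviation that the last $N$ residuals would have caused as an attack. With $\psi_N(x)=\|\sum_{j<N}G_jx[-j]\|_\infty$, it raises an alarm at time $k$ when

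$$
\psi_N(r[k+\cdot])>\alpha\min_{k-N<j\le k}\sqrt{U[j]},\qquad\alpha^2=(1+2\eta N)\,\kappa_N(\psi_N)^2\,\tau,\tag{6}
$$

unless it has raised one in the preceding $N-1$ steps.

**Theorem III.5 (Optimal trade-off).** Let $\mathcal P$ be $\mathcal P_W$ or $\mathcal P_I$. Fix the closed loop, and let $N\to\infty$ and $\tau/N\to\infty$.

1. The matched detector has $\tau_1\ge\tau$ and $R\le\alpha\sqrt{U[\nu]}$. If $\eta N\to0$, then $\alpha\le(\kappa_G+o(1))\sqrt\tau$.
2. Fix $s\in(0,1)$ and a continuous nondecreasing $F:[0,1]\to\mathbb R$. Uniformly over all detectors with $\tau_N\ge\tau$,
$$
\sup_{\nu,h}\mathbb E_\theta F\Big(\min\Big\{\frac{R}{\kappa_G\sqrt\tau},1\Big\}\Big)\ge\mathbb EF(\sqrt U)-o(1),\tag{7}
$$
$$
\beta(s\kappa_G\sqrt\tau)\ge1-s^2-o(1).\tag{8}
$$
3. Consequently,
$$
V_{\rm det}\sim\kappa_G\sqrt\tau,\qquad V_{\rm ann}\sim\frac23\kappa_G\sqrt\tau,\qquad V_{\rm sec}\sim\frac2{3\sqrt3}\kappa_G\sqrt\tau .\qquad\square
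$$

These conclusions need only a small departure from the Gaussian model.

**Proposition III.6.** Fix $\epsilon\in(0,1]$. Restrict either class to noises $\xi=\sqrt{1-\epsilon^2}\,\xi'+\epsilon\xi''$, where $\xi'$ is i.i.d. standard Gaussian and $\xi''$ is an independent member of the class. Then Theorem III.5 holds with $\epsilon\kappa_G$ in place of $\kappa_G$, with $\kappa_N$ in (6) computed over the restricted class. □

#### 2) Discussion

The matched detector meets (7) and (8) simultaneously. The operator therefore need not know whether the key has leaked, or choose a loss function $F$. By (8), the best detection probability that can be guaranteed against attacks of impact $y=s\kappa_G\sqrt\tau$ is asymptotically $y^2/(\kappa_G^2\tau)$. Each lower bound is proved, to any accuracy, with one stationary noise law for each $\tau$, so learning the law from data does not avoid it.

For $n=m=1$, formula (4) is the $\mathcal H_1$ norm $\int|\hat G|$. This is the stationary counterpart of the square root of the covariance in the bounds of [12], [13].

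**Example III.1.** Take a scalar plant with $A=\lambda\in(0,1)$ and $A-BK=0$. Then $G_0=0$ and $G_j=G_1\lambda^{j-1}$ for $j\ge1$. For $\mathcal P_W$,

$$
\kappa_G=|G_1|\int\frac1{|1-\lambda e^{\mathrm i\omega}|}=\frac2\pi|G_1|\,\mathsf K(\lambda),
$$

where $\mathsf K$ is the complete elliptic integral of the first kind with modulus $\lambda$. The optimal impact thus grows logarithmically in the time constant $1/(1-\lambda)$, while the static $\chi^2$ impact grows linearly. For $\lambda=0.99$, the limiting impacts in units of $|G_1|\sqrt\tau$ are:

| Detector | Deterministic | Announced | Secret |
|---|---|---|---|
| $\chi^2$ | 100 | 66.7 | at most 3.05 |
| Matched (optimal) | 2.14 | 1.42 | 0.82 |

The gain down a column comes from the statistic, and the gain along a row comes from randomization. ◁

**Remark 1.** Randomization preserves the *worst-case* false alarm rate. Under a benign noise law it can raise the actual rate, though not above the guarantee. For $\eta=0$, the guarantee is an average over the single draw. For $\eta>0$, an adversary who can postpone the attack until $U[\nu]$ is near one can approach the deterministic impact, but cannot exceed it. ◁

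## IV. Conclusions

For stable plants with only the noise mean and covariance known, we found the optimal trade-off between stealthy attack impact and false alarms over all causal detectors, in the regime $1\ll N\ll\tau$. If the attack onset is independent of the draws, announced randomization removes one third of the best deterministic impact, and secret randomization removes about 62%. The optimum over all detectors for a fixed short horizon, and the value of knowing higher moments, remain open.

## References

[1] D. I. Urbina et al., "Limiting the impact of stealthy attacks on industrial control systems," in *Proc. ACM CCS*, 2016.

[2] C. Murguia and J. Ruths, "CUSUM and chi-squared attack detection of compromised sensors," in *Proc. IEEE Conf. Control Applications*, 2016.

[3] P. Griffioen, S. Weerakkody, and B. Sinopoli, "A moving target defense for securing cyber-physical systems," arXiv:1902.01423.

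[4] D. Umsonst, S. Sarıtaş, G. Dán, and H. Sandberg, "A Bayesian Nash equilibrium-based moving target defense against stealthy sensor attacks," arXiv:2111.06682.

[5] S. C. Anand, K. Hassan, and H. Sandberg, "Feasibility of randomized detector tuning for attack impact mitigation," arXiv:2503.11417.

[6] V. Renganathan, N. Hashemi, J. Ruths, and T. H. Summers, "Distributionally robust tuning of anomaly detectors in cyber-physical systems with stealthy attacks," arXiv:1909.12506.

[7] V. Renganathan, N. Hashemi, J. Ruths, and T. H. Summers, "Higher-order moment-based anomaly detection," arXiv:2011.01522.

[8] D. Li and S. Martínez, "High-confidence attack detection via Wasserstein-metric computations," arXiv:2003.07880.

[9] Y. Feng, D. Lan, and C. Shang, "False data-injection attack detection in cyber-physical systems: A Wasserstein distributionally robust reachability optimization approach," arXiv:2508.12402.

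[10] A. Ramdas and T. Manole, "Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities," arXiv:2304.02611.

[11] M. Huber, "Halving the bounds for the Markov, Chebyshev, and Chernoff inequalities using smoothing," *Amer. Math. Monthly*, vol. 126, 2019.

[12] I. Olkin and J. W. Pratt, "A multivariate Tchebycheff inequality," *Ann. Math. Statist.*, vol. 29, pp. 226–234, 1958.

[13] P. Whittle, "A multivariate generalization of Tchebichev's inequality," *Quart. J. Math.*, vol. 9, 1958.

[14] L. Vandenberghe, S. Boyd, and K. Comanor, "Generalized Chebyshev bounds via semidefinite programming," *SIAM Review*, vol. 49, pp. 52–64, 2007.

## Appendix

### A.1. Proof of Theorem III.1

For given thresholds, the Cauchy–Schwarz inequality gives

$$
R=\max_i\sum_{j<N}|G_{j,i}|\sqrt{\alpha[\nu+N-1-j]}.\tag{9}
$$

*Proof of 1).* As in [10], $\mathbb P(|r[k]|^2>m\tau U[k])\le\mathbb E|r[k]|^2/(m\tau)=1/\tau$. With probability at least $1-\eta N$, no redraw occurs after $\nu$ within the attack window. Conditionally on this event, (9) has mean $\mathbb I_0\,\mathbb E\sqrt U=\frac23\mathbb I_0$. Otherwise $R\le\mathbb I_0$.

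*Proof of 2).* Put $s_k=\mathbb E\sqrt{\alpha[k]}$. In (9), keep the row that attains $g_1$, take expectations, and sum over $0\le\nu<T$. This gives

$$
T\,\mathbb I_{\rm ann}\ge g_1\sum_{k=N-1}^{T-1}s_k .
$$

Let the $r[k]$ be i.i.d. with uniformly distributed direction. Let their magnitude be uniform on $[0,\sqrt{m\tau}]$ with probability $3/\tau$, and zero otherwise. This sequence is white. Its alarm probability at time $k$ is at least $\frac3\tau(1-s_k/\sqrt{m\tau})$. Averaging over $k$ yields $\frac1\tau\ge\frac3\tau(1-\mathbb I_{\rm ann}/\mathbb I_0)$, which is the claim.

*Proof of 3).* An attack is missed with probability

$$
\prod_k\Big(1-\frac{|a[k]|^2}{m\tau}\Big)_+\le e^{-|\mathbf a|^2/(m\tau)}.
$$

Also $\|H\mathbf a\|_\infty\le g_2|\mathbf a|$, and $\max_{t\ge0}te^{-t^2/(m\tau)}=\sqrt{m\tau/(2e)}$. ∎

### A.2. Proof of Lemma III.2

Every $k$ in the attack window satisfies $\nu\in(k-N,k]$. Hence, if $\mathbf a$ is stealthy for $\mathcal D^\eta$ with history $h$, then $\mathbf a/\sqrt{U[\nu]}$ is stealthy for $\mathcal D$ with history $h/\sqrt{U[\nu]}$. This gives $R\le\sqrt{U[\nu]}\,\mathbb I$. Finally, $\mathbb E\sqrt U=\frac23$, $\mathbb P(\sqrt U\ge s)=1-s^2$, and $\max_{0\le s\le1}s(1-s^2)=\frac2{3\sqrt3}$. ∎

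### A.3. Proof of Theorem III.3

We begin with a preliminary result.

**Lemma A.1.** Suppose that for each block of $N$ consecutive times there is a function $X\ge0$ of the noise with two properties. First, $\mathbb EX\le q$ for all laws in $\mathcal P$. Second, for every $u\in(0,1)$, the detector $\mathcal D$ applied to $r/\sqrt u$ raises an alarm in the block only if $u\le X$. Then $1/\tau_N(\mathcal D^\eta)\le(1+2\eta N)q/N$.

*Proof.* The decisions in a block use $U[j]$ at $2N-1$ consecutive times. The expected number of distinct draws among these is at most $1+2\eta N$. Given the redraw times, each draw is uniform and independent of $X$, so it causes an alarm with probability at most $q$. Each block contributes at most one alarm to $n_N$. ∎

*Proof of Theorem III.3.* Let $\mathcal A\subset\mathbb R^{m\ell}$ be the set of records of $\ell$ samples on which $\mathcal D$ raises an alarm at one of the last $N$ positions. We may assume $\mathcal A\neq\emptyset$. Put $q_0=\ell/(\tau-2\ell)$. We claim that the convex hull of $\{zz^T:z\in\mathcal A\}$ contains no matrix $\Sigma\prec I/q_0$.

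Otherwise, there are $q>q_0$ and a finitely supported random vector $z\in\mathcal A$ with $q\,\mathbb Ezz^T\preceq I$. Let $x=z$ with probability $q/(1+q)$, and $x=-q\,\mathbb Ez$ otherwise. Then $\mathbb Ex=0$ and

$$
\mathbb Exx^T=\frac{q\,\mathbb Ezz^T+q^2(\mathbb Ez)(\mathbb Ez)^T}{1+q}\preceq q\,\mathbb Ezz^T\preceq I.
$$

With probability $\epsilon$, replace $x$ by a centered Gaussian vector of covariance $(I-(1-\epsilon)\mathbb Exx^T)/\epsilon$. Concatenating independent copies gives a white sequence. Its segments of length $\ell$ lie in $\mathcal A$ independently, with a common probability $p\ge(1-\epsilon)q/(1+q)$.

Select the first segment in $\mathcal A$, skip the next segment, and repeat. The selected segments contain alarms at least $N$ apart, and a cycle has mean length $(1+1/p)\ell$. By the renewal theorem, and letting $\epsilon\to0$,

$$
\frac1\tau\ge\frac q{(1+2q)\ell}>\frac{q_0}{(1+2q_0)\ell}=\frac1\tau .
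$$

This contradiction proves the claim.

Now separate the convex hull from the open convex set $\{\Sigma:\Sigma\prec I/q_0\}$. We obtain a symmetric $Q\ne0$ such that

$$
z^TQz\ge\sup_{\Sigma\prec I/q_0}\operatorname{tr}(Q\Sigma)\qquad\text{for all }z\in\mathcal A .
$$

Since the supremum is finite, $Q\succeq0$, and the supremum equals $\operatorname{tr}Q/q_0$. Scale $Q$ so that $\operatorname{tr}Q=q_0$. Then $z^TQz\ge1$ on $\mathcal A$.

Let $x$ be the $\ell$ residuals that determine the decisions in a block. If $x/\sqrt u\in\mathcal A$, then $u\le x^TQx$. Since $\mathbb Ex^TQx=q_0$, Lemma A.1 completes the proof. ∎

### A.4. Proof of Theorem III.4

For a noise signal $x$, write $Z_k(x)=\psi((\Psi x)[k+\cdot])$, so that $Z[k]=Z_k(\xi)$. Subwhiteness is preserved by shifts, by restriction to a fixed set of times, and by $\Psi$. A deterministic sequence of unit norm is subwhite, so $\psi(f)\le\varepsilon_0|f|$.

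The seminorm $Z_0$ is again regular. Indeed, $\|Z_0(x)\|_{L^2}\le\varepsilon_0$ for subwhite $x$. If $x$ also vanishes after time $-2M$, splitting $\Psi x$ at time $-M$ gives

$$
\|Z_0(x)\|_{L^2}\le\varepsilon_M+\varepsilon_0\Big(M\sum_{j>M}\|\Psi_j\|_F^2\Big)^{1/2}\to0 .
$$

Let $\bar\varepsilon_M$ denote the nonincreasing constants (1) of $Z_0$.

A *burst* is a random pair $(f,J)$ with the following properties, for some deterministic $\Lambda$:

- The signal $f$ is supported on $\{0,\dots,\Lambda-1\}$, and $J$ lies in the same set.
- $\mathbb E\hat f(\omega)\hat f(\omega)^*\preceq I$ for all $\omega$.
- For the class $\mathcal P_I$, the signal $f$ is supported on $\{0\}$.

Its *strength* is $\|Z_J(f)\|_{L^2}$. Let $\kappa^*(\psi)$ be the supremum of all strengths. It is finite because $\mathbb E|f|^2\le d$.

**Lemma A.2.** $\kappa(\psi)\le\kappa^*(\psi)$.

*Proof.* For $\mathcal P_W$, let $f=\xi\mathbf 1_{[0,T)}$, and let $J$ maximize $Z_k(f)$ over $0\le k<T$. Since $\mathbb E\hat f\hat f^*=TI$, the pair $(f/\sqrt T,J)$ is a burst. For $0\le k<T$,

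$$
Z_k(\xi)\le Z_k(f)+Z_k(\xi\mathbf 1_{(-\infty,0)}),
$$

and the last term has $L^2$ norm at most $\bar\varepsilon_{k+1}$. Bounding a maximum of squares by their sum gives

$$
\kappa_T\le\kappa^*+\Big(\frac1T\sum_{k=1}^T\bar\varepsilon_k^2\Big)^{1/2}\to\kappa^*.
$$

For $\mathcal P_I$, fix $M\ge1$ and $\lambda>0$. Let $V_t=\max_{0\le j<M}Z_{t+j}(\xi\mathbf 1_{\{t\}})$. These variables are i.i.d. Since $\xi\mathbf 1_{\{0\}}$ with the maximizing $j$ is a burst, $\mathbb EV_t^2\le(\kappa^*)^2$. Put $V_t'=V_t\mathbf 1\{V_t>\lambda\}$, so that $\mathbb EV_t'\le(\kappa^*)^2/\lambda$. By subadditivity,

$$
Z_k(\xi)\le Z_k(\xi\mathbf 1_{(-\infty,k-M]})+M\lambda+\sum_{t=k-M+1}^kV_t' .
$$

For every $0\le k<T$, the square of the last sum is at most the sum of $V_s'V_t'$ over $s,t\in(-M,T)$ with $|s-t|<M$. By independence,

$$
\kappa_T\le\bar\varepsilon_M+\frac{M\lambda}{\sqrt T}+\Big[\Big(1+\frac MT\Big)\Big((\kappa^*)^2+\frac{2M(\kappa^*)^4}{\lambda^2}\Big)\Big]^{1/2}.
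$$

Let $T\to\infty$, then $\lambda\to\infty$, and then $M\to\infty$. ∎

*Construction of an unfavorable noise.* Fix $0<c<\kappa^*$ and a burst of strength $c_1\ge c$. Reweight its law by the density $Z_J(f)^2/c_1^2$. Then replace $f$ by $\pm f/Z_J(f)$, with an independent fair sign. The new pair satisfies

$$
Z_J(f)=1,\qquad\mathbb Ef=0,\qquad\mathbb E\hat f\hat f^*\preceq I/c^2 .\tag{10}
$$

Its length $\Lambda$ does not depend on $N$, $\alpha$, or $\tau$.

Let $p\in(0,1]$, and let $\zeta\ge0$ be a random amplitude with $p\,\mathbb E\zeta^2\le c^2$. For $t\in\mathbb Z$, take Bernoulli($p$) variables $B_t$, copies $\zeta_t$ of $\zeta$, and copies $(f_t,J_t)$ of the pair (10), all independent. The process

$$
\sum_tB_t\zeta_tf_t[\,\cdot-t]
$$

is stationary and centered, with spectral density $p\,\mathbb E\zeta^2\,\mathbb E\hat f\hat f^*\preceq I$. Add an independent centered stationary Gaussian process with the complementary spectral density, and call the sum $\xi$. Then $\xi$ is white, and in the case of $\mathcal P_I$ it is i.i.d. Hence its law belongs to $\mathcal P$.

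Let $\xi^t$ be $\xi$ with the $t$th term removed. It is subwhite and independent of $(B_t,\zeta_t,f_t,J_t)$. For $N\ge\Lambda$, define

$$
\nu_t=t+J_t-N+1\le t,\qquad W_t=[\nu_t,\ t+J_t].
$$

**Lemma A.3.** Suppose that, under this noise, a detector satisfies $\mathbb P(\text{no alarm in }W_t\mid B_t=1)\le\pi_0$ for all $t\ge N$. Then

$$
1/\tau_N\ge p\,(1-\pi_0-6Np).
$$

*Proof.* Call $t\ge N$ *good* if $B_t=1$, there is an alarm in $W_t$, and $B_s=0$ whenever $0<|s-t|<3N$. By a union bound, $t$ is good with probability at least $p(1-\pi_0-6Np)$. Good times are at least $3N$ apart, and $W_t\subset(t-N,t+N)$. Their alarms are therefore at least $N$ apart. Thus $n_N(T)$ is at least the number of good times in $[N,T-N)$. ∎

*Proof of Theorem III.4.* Apply Lemma A.1 with $X=\max Z[k]^2/\alpha^2$, the maximum being over the block, and with $q=N\kappa_N^2/\alpha^2$. This proves (3), and does not use $\kappa(\psi)>0$.

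For the opposite bound, use the construction with $\zeta=(1+\epsilon)\alpha$ and $p=c^2/\zeta^2$. On $\{B_t=1\}$,

$$
Z[t+J_t]\ge(1+\epsilon)\alpha-Z_{t+J_t}(\xi^t).
$$

Since $J_t$ is independent of $\xi^t$, the last term has mean at most $\bar\varepsilon_0$. By Markov's inequality, we may take $\pi_0=\bar\varepsilon_0/(\epsilon\alpha)$. Both $\pi_0$ and $Np$ tend to zero. Apply Lemma A.3, and then let $\epsilon\downarrow0$ and $c\uparrow\kappa^*$. Since $\mathcal D^\eta$ raises an alarm whenever $\mathcal D$ does,

$$
(\kappa^*)^2\le\liminf\frac{\alpha^2}{\tau_N(\mathcal D)}\le\limsup\frac{\alpha^2}{\tau_N(\mathcal D^\eta)}\le\kappa^2 .
$$

By Lemma A.2, equality holds throughout. In particular $\kappa=\kappa^*$ for every regular $\psi$, the case $\kappa^*=0$ following directly from Lemma A.2.

It remains to treat the CUSUM statistic (2). Let $x$ be subwhite. For $j^2\le l<(j+1)^2$, a partial sum of length $l$ differs from that of length $j^2$ by at most $2j$ terms. The largest magnitude of these partial sums therefore has $L^2$ norm at most $j+2j$. If $x$ vanishes after time $-M$, only $l>M$ contributes. Hence

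$$
\varepsilon_M^2\le\frac{9m}{\delta^2}\sum_{j\ge\max\{1,\lfloor\sqrt M\rfloor\}}j^{-2},
$$

and $\psi$ is regular. Since $\Psi\neq0$, some unit impulse has positive strength, so $\kappa>0$.

For $\mathcal P_I$ with $\Psi=I$, we have $(\kappa^*)^2=\sup\mathbb E\|z\|_\infty^2/(1+\delta)^2$, the supremum being over $\mathbb Ezz^T\preceq I$. This is at most $m/(1+\delta)^2$, with equality for $z=\sqrt m\,e_i$ and $i$ uniform. ∎

### A.5. Proof of Theorem III.5

Let $\psi_G(x)=\|\sum_{j\ge0}G_jx[-j]\|_\infty$, with value $\infty$ if the series diverges. It is regular because $\varepsilon_M^2\le\sum_{j\ge M}\|G_j\|_F^2$.

**Lemma A.4.** $\kappa^*(\psi_G)=\kappa_G$.

*Proof.* Consider $\mathcal P_W$ first. Let $(f,J)$ be a burst of strength $c>0$, and put $f'=f[\,\cdot+J]$. The shift does not change $\hat f\hat f^*$. Let $i$ be a random index attaining $\|(Gf')[0]\|_\infty$, and let $z=e_i\,(Gf')_i[0]/c$.

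The matrix $D=\mathbb Ezz^T$ is diagonal with trace one, and $z=D^{1/2}\bar z$ for some $\bar z$ with $\mathbb E\bar z\bar z^T\preceq I$. By the Cauchy–Schwarz inequality, $\Phi(\omega)=\mathbb E[\widehat{f'}(\omega)\bar z^T]$ has spectral norm at most one. Therefore

$$
c=\mathbb E\,z^T(Gf')[0]=\int\operatorname{tr}(D^{1/2}\hat G\Phi)\le\int\|D^{1/2}\hat G\|_*\le\kappa_G .
$$

Conversely, let $\mu$ attain (4). Put

$$
X=\operatorname{diag}(\mu)^{1/2}\hat G,\qquad\Phi=\lim_{\epsilon\downarrow0}(X^*X+\epsilon I)^{-1/2}X^* .
$$

Then $\Phi$ is a measurable contraction with real Fourier coefficients, and $\operatorname{tr}(X\Phi)=\|X\|_*$. Its Fejér means $\Phi_l$ of degree $l$ are contractions and converge to $\Phi$ in $L^1$.

Draw $i$ from $\mu$, and define $f'$ by $\widehat{f'}=\Phi_le_i/\sqrt{\mu_i}$. Then $\mathbb E\widehat{f'}\widehat{f'}^*\preceq\Phi_l\Phi_l^*\preceq I$. Hence $(f'[\,\cdot-l],\,l)$ is a burst. Its strength is at least

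$$
\mathbb E(Gf')_i[0]=\int\operatorname{tr}(X\Phi_l)\to\kappa_G .
$$

For $\mathcal P_I$, a burst has $Z_J(f)=\max_i|\gamma_{iJ}^Tf[0]|$. Fix $\Lambda$, and repeat both arguments with $\hat G$ replaced by the constant matrix with rows $\gamma_{ij}^T$, $j<\Lambda$. The random index is now the pair $(i,J)$, and no shift or smoothing is needed. The largest strength for this $\Lambda$ is thus (5) restricted to $j<\Lambda$. Take the supremum over $\Lambda$. ∎

*Proof of 1).* By (3), the threshold crossings in (6) have $\tau_N\ge\tau$. The alarms actually raised are crossings at least $N$ apart, so $\tau_1\ge\tau$.

A crossing at time $\nu+N-1$ implies an alarm somewhere in $[\nu,\nu+N-1]$. A stealthy attack therefore causes no such crossing, and so $\|H\mathbf a\|_\infty\le\alpha\sqrt{U[\nu]}$.

Finally, by the triangle inequality and Lemmas A.2 and A.4,

$$
\kappa_N(\psi_N)\le\kappa_N(\psi_G)+\Big(\sum_{j\ge N}\|G_j\|_F^2\Big)^{1/2}\le\kappa_G+o(1).\tag{11}
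$$

*Proof of 2).* Fix $0<c<\kappa_G$, and use the construction of Appendix A.4 for $\psi_G$. Let $N\ge\Lambda$ and $t\ge N$, and condition on $B_t=1$. We regard the residuals in $W_t$ as an attack $\mathbf a$ with onset $\nu_t$, and the earlier residuals as its history $h$. There is no alarm in $W_t$ exactly when $\mathbf a\in S(\nu_t,h,\theta)$.

Since $\nu_t\le t$ and $\Psi$ is causal, the $t$th burst does not affect $h$. For the same reason, its contribution to $H\mathbf a$ is exactly $\zeta_t(G\Psi f_t)[J_t]$, which has norm $\zeta_t$ by (10). Let $\mathbf a^\circ$ be the samples of $\Psi\xi^t$ in $W_t$, and put $Y=\|H\mathbf a^\circ\|_\infty$. Then

$$
\|H\mathbf a\|_\infty\ge\zeta_t-Y,\qquad\mathbb EY\le\sigma:=\Big(\sum_j\|G_j\|_F^2\Big)^{1/2}.\tag{12}
$$

Moreover, $\zeta_t$ is independent of $(\nu_t,h,\theta,Y)$, and $\theta$ is independent of $(\nu_t,h,\mathbf a)$.

To prove (7), we may assume $F(0)=0$ and $F(1)=1$, and extend $F$ by one beyond $1$. Let $X\in[0,1]$ have distribution function $F$. Choose

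$$
\zeta=c\sqrt\tau X,\qquad p=\frac1{\tau\,\mathbb EX^2}.
$$

Then $p\,\mathbb E\zeta^2=c^2$ and $Np\to0$. Write $R_t=R(\nu_t,h,\theta)$. By (12), the absence of an alarm in $W_t$ implies $\zeta_t\le R_t+Y$. By the independence of $\zeta_t$, this event has probability $\mathbb EF((R_t+Y)/(c\sqrt\tau))$. Lemma A.3 and $\tau_N\ge\tau$ now give

$$
\sup_{t\ge N}\mathbb EF\Big(\frac{R_t+Y}{c\sqrt\tau}\Big)\ge1-\mathbb EX^2-6Np=\mathbb EF(\sqrt U)-o(1).
$$

The last step uses $1-\mathbb EX^2=\mathbb P(X\le\sqrt U)$ for $U$ independent of $X$.

The function $F$ is bounded and uniformly continuous, and $\mathbb EY\le\sigma$. Dropping $Y$ therefore changes the left side by $o(1)$. Replacing $c$ by $\kappa_G$ then changes it by at most the modulus of continuity of $F$ at $1-c/\kappa_G$. Since $\theta$ is independent of $(\nu_t,h)$, the resulting expression is at most the left side of (7). Letting $c\uparrow\kappa_G$ proves (7).

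To prove (8), put $y=s\kappa_G\sqrt\tau$. Fix $s'>s$, and choose the constant amplitude $\zeta=s'\kappa_G\sqrt\tau$ with $p=c^2/\zeta^2$. By (12) and the independence of $\theta$,

$$
\mathbb P(\text{no alarm in }W_t\mid B_t=1)\le\beta(y)+\frac\sigma{\zeta-y}.
$$

Lemma A.3 gives

$$
\beta(y)\ge1-\frac1{p\tau}-\frac\sigma{\zeta-y}-6Np=1-\frac{s'^2\kappa_G^2}{c^2}-o(1).
$$

Let $s'\downarrow s$ and $c\uparrow\kappa_G$. None of the error terms in either argument depends on the detector.

*Proof of 3).* The upper bounds on $V_{\rm ann}$ and $V_{\rm sec}$ follow from 1), as in Appendix A.2. Replacing $U[j]$ by $1$ in (6) only removes crossings. It gives a deterministic detector with $\tau_1\ge\tau$ and $\mathbb I\le\alpha$, which bounds $V_{\rm det}$.

For the lower bounds, recall that $\tau_N\ge\tau_1$. Inequality (7) with $F$ the identity bounds $V_{\rm ann}$. Inequality (8) with $s=1/\sqrt3$ bounds $V_{\rm sec}$. For a deterministic detector, $\beta(y)>0$ implies $\mathbb I\ge y$, so (8) with $s\uparrow1$ bounds $V_{\rm det}$. ∎

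### A.6. Proof of Proposition III.6

Take $\psi=\psi_G$. The variables $Z_k(\xi')^2$ are identically distributed and integrable. For every $\lambda>0$,

$$
\frac1T\mathbb E\max_{0\le k<T}Z_k(\xi')^2\le\frac\lambda T+\mathbb E\big[Z_0(\xi')^2\mathbf 1\{Z_0(\xi')^2>\lambda\}\big],
$$

so the left side tends to zero. By the triangle inequality, (11) holds over the restricted class with $\epsilon\kappa_G$ in place of $\kappa_G$. This gives part 1).

In the construction of Appendix A.4, require $p\,\mathbb E\zeta^2\le\epsilon^2c^2$. The added Gaussian process then has spectral density at least $(1-\epsilon^2)I$. It can be split into $\sqrt{1-\epsilon^2}\,\xi'$ and an independent Gaussian remainder, so $\xi$ lies in the restricted class. The proofs of parts 2) and 3) now apply with $\epsilon c$ and $\epsilon\kappa_G$ in place of $c$ and $\kappa_G$. ∎
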